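# Which Identifiability Guarantees Make Concepts Learnable? The Label Complexity of Every Identifiability Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Concept bottleneck models depend on expensive concept labels. Fokkema, van Erven and Magliacane (2025) showed that few labels can suffice once causal representation learning (CRL) has identified the concepts up to a permutation and element-wise transformations. Many CRL methods leave other ambiguities, and it is unclear what their guarantees are worth in labels. We answer this for every identifiability class, by which we mean any group of diffeomorphisms of $\mathbb R^d$ that contains the translations and coordinate rescalings. Only three label complexities occur: mean squared error $\varepsilon$ costs order $\varepsilon^{-1}$ labels, costs order $\varepsilon^{-3/2}$ labels, or is unattainable. If $s$ derivatives of the alignment are bounded, the cost is of order $\varepsilon^{-1-k/(2s)}$ for an integer invariant $k$ of the class. One estimator attains all these rates without knowing the class, for arbitrarily dependent concepts and for binary or continuous labels. Interventions do not improve them. We also determine which combinations of variables the labelled data must cover for the learned concepts to survive spurious correlations. The results rest on a structure theorem: on each set of coordinates, either one fixed derivative vanishes on the whole class, or the class approximates arbitrarily localized deformations.

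## 1 Introduction

Concept bottleneck models make predictions through variables that people can inspect (Koh et al., 2020). This is useful only if the learned variables are the intended concepts. Two obstacles are the cost of concept labels and spurious correlations in the labelled data.

Fokkema et al. (2025) address both with a two-step pipeline. A CRL method first learns a representation $M$ from unlabelled data, and a small labelled sample then aligns $M$ with the concepts $C$. Their theory covers alignments that consist of a permutation and separate transformations of variables or blocks.

The CRL literature offers many other guarantees: identifiability up to affine maps, up to mixing with ancestors in a graph, up to volume-preserving maps, and so on. Each is described by a group of residual ambiguities. The pipeline suggests a way to compare them. *How many labels does it take to remove a given ambiguity, and when does the result remain correct after the correlations change?*

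We answer both questions for all groups that contain the translations and coordinate rescalings. The group need not be closed, connected or a Lie group. We first show that every set of coordinates is either *rigid* or *local* for the group (Theorem 1). The local sets form a simplicial complex, and the size of its largest face is the *order* $k$ of the class. We then show that every class is polynomial, splits into a polynomial and an element-wise part, or approximates arbitrary shears (Theorem 2).

These structures determine the minimax label complexity (Theorem 3) and the support that the labelled data need (Theorem 4). In particular, element-wise identifiability is a maximal learnable class. Without a smoothness bound, admitting a single further transformation makes the label complexity infinite.

## 2 Related Work

The closest work is Fokkema et al. (2025). They prove finite-sample permutation recovery for a given feature map under low correlation, and consistency for a kernel estimator. Their framework builds on Marconato et al. (2023). Locatello et al. (2020) and Träuble et al. (2021) study empirically how a few labels help disentanglement. Xi and Bloem-Reddy (2023) and Squires and Ravikumar (2026) describe identifiability through sets or groups of transformations. We take such a group as given and determine its cost in labels. Li (2026) studies learning a group element from its action as a classification problem, and relates learning dimensions to invariants of permutation groups. Our problem is noisy regression, which depends on the differential structure of the group.

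Rates of the form $n^{-2s/(2s+k)}$ are classical for regression functions that are assumed to have interactions of order $k$ (Stone, 1994). Lachapelle et al. (2023) and Brady et al. (2025) derive extrapolation to unseen combinations from assumed additivity or vanishing derivatives. We prove that the group axioms force such a structure, and that the group is large enough to realize the matching lower bound.

Our algebraic tools have a long history. Cartan (1909) classified the primitive infinite Lie pseudogroups; the groups considered here are usually not primitive. Post (2002) and Arzhantsev et al. (2024) study finite-dimensional graded Lie algebras of polynomial vector fields. We borrow the decomposition into weights from Demazure (1970), and the use of shears and rescaled isotopies from Andersén and Lempert (1992). Cheng et al. (2023) show that affine invariance and one nonlinearity give universal interpolation for control systems. The main new step here is to control every element of a possibly infinite-dimensional, imprimitive group by its tangent vector fields, losing only one derivative per coordinate.

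## 3 Framework and Main Definitions

Write $[d]=\{1,\dots,d\}$, and let $z_S$ denote the coordinates of $z\in\mathbb R^d$ in $S\subseteq[d]$. All diffeomorphisms are $C^\infty$.

**Definition 1.** An *identifiability class* is a group $\Gamma$ of diffeomorphisms of $\mathbb R^d$ that contains $z\mapsto\Lambda z+b$ for all positive diagonal $\Lambda$ and all $b\in\mathbb R^d$. Its closure $\bar\Gamma$ consists of the diffeomorphisms that are limits of elements of $\Gamma$, with all derivatives converging uniformly on compact sets.

The group axioms say that "equal up to $\Gamma$" is an equivalence relation. The remaining condition says that the unit and origin of each variable are arbitrary.

As in Fokkema et al. (2025), the representation $M$ and the concepts $C$ both identify the latent causal variables up to $\Gamma$. Hence $C=\gamma(M)$ for an unknown alignment $\gamma\in\Gamma$. We normalize both to the cube $I=[0,1]^d$.

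**Assumption 1.** The alignment satisfies $\gamma(I)\subseteq I$. We observe $n$ independent copies of $(M,\tilde C)$, where $M$ has an arbitrary law $P$ on $I$ and the label $\tilde C\in I$ satisfies $\mathbb E[\tilde C\mid M]=\gamma(M)$.

This covers bounded continuous annotations. It also covers *binary labels*, where the $\tilde C_i$ are conditionally independent Bernoulli variables with means $\gamma_i(M)$. For $\Gamma'\subseteq\Gamma$, the minimax risk is

$$\mathcal R_n(\Gamma')=\inf_{\hat\gamma}\ \sup\ \mathbb E\int\|\hat\gamma-\gamma\|^2\,dP,$$

with the supremum over all $\gamma\in\Gamma'$ and all data distributions that satisfy Assumption 1. For an integer $s\ge1$ and $B\ge1$, let $\Gamma_{s,B}$ consist of the $\gamma\in\Gamma$ whose components have all partial derivatives of orders $1,\dots,s$ bounded by $B$ on $I$.

## 4 The Structure of Identifiability Classes

This section describes what an identifiability class can look like. Proofs are in Appendix A.

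**Method.** We differentiate smooth paths in $\Gamma$ to obtain a Lie algebra of vector fields. Because $\Gamma$ contains the rescalings, this algebra can be studied one monomial at a time. There are two difficulties. Composition creates monomials that occur in no tangent field, and we bound how far this can go. Moreover, the bound is false for the algebra of Möbius maps. We exclude that algebra and its relatives by using that the elements of $\Gamma$ are injective on all of $\mathbb R^d$.

**Theoretical Analysis.** Write $\partial_S=\prod_{j\in S}\partial_j$.

**Theorem 1.** *For every identifiability class $\Gamma$ and nonempty $S\subseteq[d]$, exactly one of the following holds.*

- *$S$ is **rigid**: there is an $m$ such that $\partial_S^m\gamma\equiv0$ for all $\gamma\in\Gamma$.*
- *$S$ is **local**: $\bar\Gamma$ contains the flow of a nonzero smooth vector field that depends only on $z_S$ and has compact support as a function of $z_S$.*

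Supersets of rigid sets are rigid, so the following family is closed under taking subsets.

**Definition 2.** The *interaction complex* $\mathcal K(\Gamma)$ consists of $\emptyset$ and the local sets. Its members are called *faces*. The *order* of $\Gamma$ is $k(\Gamma)=\max\{|S|:S\in\mathcal K(\Gamma)\}$.

Fix one $m$ that works for all rigid sets. Taylor's formula then puts every $\gamma\in\Gamma$ in the form

$$\gamma=\sum_{S\in\mathcal K(\Gamma)}f_S,\qquad f_S\text{ a polynomial of degree}<m\text{ in each }z_j,\ j\notin S.\tag{1}$$

So although $\Gamma$ is nonlinear, it lies in a linear interaction model, and no interaction in that model can be dropped.

**Theorem 2.** *Every identifiability class has exactly one of three types.*

- *(a) Its elements are polynomial maps of bounded degree.*
- *(b) There is a nonempty $E\subseteq[d]$ such that every $\gamma\in\Gamma$ has the form*
$$\gamma_{E^c}(z)=p(z_{E^c}),\qquad \gamma_j(z)=T_j(z_{\pi(j)})\quad(j\in E).$$
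*Here $p$ is a polynomial map of bounded degree, $\pi$ permutes $E$, and the $T_j$ are diffeomorphisms of $\mathbb R$. Moreover, $\bar\Gamma$ contains all increasing diffeomorphisms of each coordinate in $E$.*
- *(c) For some $i\ne j$, $\bar\Gamma$ contains the shear $z\mapsto z+h(z_j)e_i$ for every smooth $h$.*

If the class treats all variables alike, the list becomes finite. The part of the next statement about groups that contain all affine maps is a global form of Cartan's list.

**Corollary 1.** *Let $d\ge2$ and let $\Gamma$ also contain all permutations and sign changes of coordinates. Then $\bar\Gamma$ is one of five groups: the maps that permute, rescale and translate; the affine maps; the element-wise diffeomorphisms with permutations; the diffeomorphisms with constant Jacobian determinant; all diffeomorphisms.*

## 5 Alignment Learning for an Arbitrary Class

We now turn the structure into label complexities. Proofs are in Appendix B.

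**Method.** Equation (1) suggests linear regression on spline features. Let $\mathcal S_{k,m,N}$ be the span of the products $\prod_j\varphi_j(z_j)$ in which each $\varphi_j$ is a piecewise polynomial of degree $<m$ on $N$ equal subintervals of $[0,1]$, and all but at most $k$ of the $\varphi_j$ are polynomials. Its dimension is at most $(2m)^dN^k$. Let $\mathcal F$ be the class of $[0,1]$-valued monotone functions of a single coordinate.

**Algorithm 1.** For each concept $i$:

1. On the first half of the data, fit $\tilde C_i$ by least squares in $\mathcal S_{k,m,N}$, for all $0\le k\le d$ and $1\le m,N\le n$. Clip the fits to $[0,1]$.
2. On the same half, fit $\tilde C_i$ with the estimator of Rakhlin et al. (2017) for $\mathcal F$.
3. On the second half, combine the fits by averaged exponential weights. Use prior weights proportional to $(mN)^{-2}$ for the fits of step 1 and to $1$ for the fit of step 2.

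**Theoretical Analysis.** The constants below may depend on $\Gamma,d,s,B$, but not on $n$ or on the data distribution.

**Theorem 3.** *For every identifiability class,*

$$\mathcal R_n(\Gamma)\asymp\begin{cases}n^{-1}&\text{for type (a)},\\ n^{-2/3}&\text{for type (b)},\\ 1&\text{for type (c)},\end{cases}\qquad\qquad \mathcal R_n(\Gamma_{s,B})\asymp n^{-\frac{2s}{2s+k(\Gamma)}}.$$

*Algorithm 1 attains all upper bounds. The lower bounds hold for binary labels and known, uniform $P$, even if the learner intervenes by choosing each value of $M$ adaptively.*

Thus the parametric and the element-wise settings are, up to products, the only ones in which identifiability alone bounds the number of labels.

**Corollary 2.** *Suppose $\Gamma$ contains all increasing element-wise diffeomorphisms and one map that is not element-wise up to a permutation. Then $\mathcal R_n(\Gamma)$ does not tend to zero.*

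Indeed, such a class is not of type (a), and type (b) would force $E=[d]$.

Theorem 3 measures error under the training law. A concept predictor can do well there by using a spuriously correlated variable. To rule this out, define the *full error* as $\mathbb E\int_I\|\hat\gamma-\gamma\|^2dz$. It includes the combinations that never occur in the labelled data.

**Theorem 4.** *Let $\Gamma$ be an identifiability class.*

1. *Suppose $P$ has density at least $c>0$ on a nonempty, relatively open $U\subseteq I$ that projects onto $[0,1]^S$ for every face $S$. Then an estimator depending on $\Gamma$ and $U$ attains the upper bounds of Theorem 3 for the full error. The constants also depend on $U$ and $c$.*
2. *Suppose that for some face $S$ the support of $M_S$ under $P$ is not all of $[0,1]^S$. Then the minimax full error for this $P$ is bounded away from zero in $n$, even over $\Gamma_{s,B}$.*

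## 6 Examples

The complex of a given class is usually easy to read off. Table 1 lists it for standard types of guarantee (see, e.g., Khemakhem et al., 2020; von Kügelgen et al., 2021; Lachapelle et al., 2024) and for one simple class of shears.

| Identifiable up to | Largest faces | $\mathcal R_n(\Gamma)$ | $k(\Gamma)$ |
|---|---|---|---|
| Permutation, scaling, translation | $\emptyset$ | $n^{-1}$ | $0$ |
| Affine maps | $\emptyset$ | $n^{-1}$ | $0$ |
| Permutation and element-wise maps | single variables | $n^{-2/3}$ | $1$ |
| $(az_1+b,\ cz_2+h(z_1))$ | $\{1\}$ | $1$ | $1$ |
| Blocks, not all scalar | the blocks | $1$ | largest block size |
| Ancestors, in a graph with an edge | a node with its ancestors | $1$ | largest such set size |
| Constant Jacobian determinant, $d\ge2$ | $[d]$ | $1$ | $d$ |

*Table 1: Minimax rates and orders of some identifiability classes.*

Volume preservation gives the same exponents as no identifiability at all. The fourth row has the same order as element-wise identifiability, but it is learnable only under a smoothness bound.

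For an example of strong correlation, let $P$ be uniform on the band $\{z\in I:\max_{j,l}|z_j-z_l|<\rho\}$ with $0<\rho<1$. By Theorem 4, the full error over $\Gamma_{s,B}$ can be driven to zero if and only if $k(\Gamma)\le1$. This holds however thin the band is.

## 7 Conclusions and Discussion

The type and the interaction complex of an identifiability class determine how its label cost scales and which spurious correlations it tolerates. They give a common scale on which CRL guarantees can be compared.

There are several limitations. Our rates are sharp in $n$, but we do not optimize the dependence on $d$. They therefore do not replace the logarithmic dependence that Fokkema et al. (2025) obtain for permutation recovery. Theorem 4 leaves open the borderline case of projections that are dense but not onto. We treat smooth maps of $\mathbb R^d$, so discrete and periodic latent variables are not covered. Neither are approximate guarantees that do not form a group.

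Finally, the rescalings in Definition 1 cannot simply be dropped. The maps $(z_1+a,\ z_2+b+c\sin z_1+c'\cos z_1)$ form a group for which $\{1\}$ is neither rigid nor local.

## A Proofs for the Structure of Identifiability Classes

Let $\mathbb N=\{0,1,\dots\}$. We write $\mathbb N^S$ for the multi-indices supported in $S$, $1_S$ for the indicator vector of $S$, and $\mathbf 1=1_{[d]}$. Inequalities and positive parts of multi-indices are coordinatewise. For vector fields $V=\sum_iV_i\partial_i$, put $[V,W]_i=V(W_i)-W(V_i)$ and $\gamma^*V=(D\gamma)^{-1}(V\circ\gamma)$. Note that $\bar\Gamma$ is closed under composition.

### A.1 The tangent algebra

A *path* is a family $\gamma_t\in\Gamma$ that is jointly smooth in $(t,z)$. Let $\mathfrak g_0$ be the set of fields $\partial_t\gamma_t|_{t=0}$ over all paths with $\gamma_0=\mathrm{id}$, and let $\mathfrak g$ be its $C^\infty$ closure. The two *velocities* $(\partial_t\gamma_t)\circ\gamma_t^{-1}$ and $(D\gamma_t)^{-1}\partial_t\gamma_t$ of any path lie in $\mathfrak g_0$: differentiate $\gamma_{t+h}\gamma_t^{-1}$ and $\gamma_t^{-1}\gamma_{t+h}$ in $h$.

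For a diffeomorphism $\gamma$ and a point $z_0$, define the jointly smooth family

$$\gamma^{(t)}(z)=\frac{\gamma(z_0+tz)-\gamma(z_0)}{t},\qquad\gamma^{(0)}=D\gamma(z_0).\tag{2}$$

If $\gamma\in\Gamma$, this is a path for $t>0$. Hence $D\gamma(z_0)\in\bar\Gamma$, and the velocities of (2) lie in $\mathfrak g$ for all $t\in[0,1]$.

The *weight* of the monomial field $z^\alpha\partial_i$ is $\alpha-e_i$.

**Lemma 1.**

1. *$\mathfrak g$ is a Lie algebra that contains all $\partial_j$ and $z_j\partial_j$. It is invariant under $\gamma^*$ for $\gamma\in\bar\Gamma$.*
2. *If $V\in\mathfrak g$, then the part of its Taylor series at $0$ with any given weight lies in $\mathfrak g$.*
3. *Let $(\eta_t)_{t\in[0,1]}$ be a smooth family of diffeomorphisms with $\eta_0=\mathrm{id}$ and $\partial_t\eta_t=W_t\circ\eta_t$, where $W_t\in\mathfrak g$. Then $\eta_1\in\bar\Gamma$.*

*Proof.* (1) Composing, reparametrizing and conjugating paths shows that $\mathfrak g_0$ is a vector space invariant under $\Gamma$. It contains $\partial_j$ and $z_j\partial_j$ by Definition 1. Invariance passes to the closures. If $V=\partial_t\gamma_t|_{t=0}\in\mathfrak g_0$ and $W\in\mathfrak g$, then $[V,W]=\partial_t(\gamma_t^*W)|_{t=0}\in\mathfrak g$. This extends to $V\in\mathfrak g$ by continuity.

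(2) By invariance, $z\mapsto V(tz)$ lies in $\mathfrak g$ for $t>0$. Its derivatives at $t=0$ show that each homogeneous Taylor term lies in $\mathfrak g$. The commuting operators $[z_j\partial_j,\cdot\,]$ multiply a monomial field by the $j$th entry of its weight. They preserve $\mathfrak g$, so each weight component lies in $\mathfrak g$.

(3) Fix a closed ball $K$, an integer $r$, and a compact neighbourhood $K'$ of $\bigcup_t\eta_t(K)$. Approximate $t\mapsto W_t$ uniformly in $C^{r+1}(K')$ by a piecewise constant function with values in $\mathfrak g_0$. Apply Grönwall's inequality to the differential equation and its variational equations up to order $r$. It shows that the new flow exists on $K$ until time $1$ and is arbitrarily close to $\eta_1$ in $C^r(K)$.

On a piece of length $\tau$ with field $V=\partial_h\gamma_h|_{h=0}$, we have $\gamma_h=\mathrm{id}+hV+O(h^2)$ in $C^{r+1}(K')$. So $\gamma_h$ is a consistent one-step scheme for the same equations, and the $N$-fold iterate of $\gamma_{\tau/N}$ converges to the time-$\tau$ flow in $C^r$. The composition of these iterates lies in $\Gamma$. ∎

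### A.2 Monomials

Define

$$R_i=\{\alpha:\partial^\alpha V_i\not\equiv0\text{ for some }V\in\mathfrak g\},\qquad\Sigma_i=\{\alpha\in R_i:\alpha_i=0\},$$

$$A_i=\{j:e_j\in R_i\},\qquad F_i=\{j:e_i+e_j\in R_i\},\qquad F(\alpha)=\bigcup_{j:\,\alpha_j\ge1}F_j.$$

Each $R_i$ is closed under decreasing entries. Therefore $R_i\subseteq\mathbb N^{A_i}$, $F_i\subseteq A_i$ and $R_i\setminus\Sigma_i\subseteq e_i+\mathbb N^{F_i}$. Also $i\in A_i$ and $0\in\Sigma_i$. Call $i$ *free* if $i\in F_i$, that is, if $2e_i\in R_i$.

Translation invariance and Lemma 1(2) give

$$\begin{aligned}\alpha\in\Sigma_i&\implies z^\alpha\partial_i\in\mathfrak g,\\ \alpha\in R_i\setminus\Sigma_i&\implies z^{\alpha-e_i}\textstyle\sum_lc_lz_l\partial_l\in\mathfrak g\ \text{ for some }c\text{ with }c_i=1.\end{aligned}\tag{3}$$

**Lemma 2.**

1. *If $i\ne j$, $\alpha\in R_i$, $\alpha_j\ge1$ and $\beta\in\Sigma_j$, then $\alpha-e_j+\beta\in R_i$. In particular, $j\in A_i$ implies $A_j\subseteq A_i$.*
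2. *If $j$ is not free, $\beta\in\Sigma_j$ and $r\in\mathbb N$, then there is a $\beta'\in\Sigma_j\cap(\beta+\mathbb N^{F_j})$ with $\beta'_l\ge r$ for all $l\in F_j\setminus F(\beta')$.*

*Proof.* (1) Take $V\in\mathfrak g$ with $V_i=z^\alpha$. Then $[z^\beta\partial_j,V]_i=\alpha_jz^{\alpha-e_j+\beta}$.

(2) Let $l\in F_j\setminus F(\beta)$, so $l\ne j$. By (3), $\mathfrak g$ contains $W=z_l\sum_qc_qz_q\partial_q$ with $c_j=1$. If $c_q\ne0$, then $l\in F_q$ and hence $\beta_q=0$. Thus $W(z^\beta)=0$ and $[z^\beta\partial_j,W]=z^{\beta+e_l}\partial_j$, so $\beta+e_l\in\Sigma_j$. Repeat this step as long as some such $l$ has $\beta_l<r$. ∎

Fix $i$ and let $J=\{j\in A_i:i\in A_j\}$. For $j,l\in J$ we have $z_l\partial_j\in\mathfrak g$. By Lemma 1(3), $\bar\Gamma$ contains the group $GL^+(J)$ of linear maps of $z_J$ with positive determinant. Write $V^J(u)=V_J(u,0)$ for $u\in\mathbb R^J$.

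**Lemma 3.** *If for some $V\in\mathfrak g$ a derivative of order $r$ of $V_J$ in the variables $z_J$ is not identically zero, then $re_i\in R_i$.*

*Proof.* After a translation, the degree-$r$ Taylor term $Q$ of $V^J$ is nonzero. Choose $v\ne0$ with $Q(v)\ne0$, and a linear form $\xi$ that vanishes at neither $v$ nor $Q(v)$. Choose $L\in GL^+(J)$ with $Le_i=\pm v$ and $Le_j\in\ker\xi$ for $j\in J\setminus\{i\}$. Row $i$ of $L^{-1}$ is then a nonzero multiple of $\xi$. So the coefficient of $z_i^r$ in $(L^*V)_i$ is nonzero. ∎

The next lemma excludes Möbius behaviour.

**Lemma 4.** *If $i$ is free, then $3e_i\in R_i$.*

*Proof.* Suppose $3e_i\notin R_i$. By Lemma 3, $V^J$ is a polynomial of degree at most two for every $V\in\mathfrak g$.

We claim that its quadratic part $Q$ satisfies $Q(v)\in\mathbb Rv$ for all $v$. Otherwise some $v$ and $Q(v)$ are linearly independent. For any distinct $j,l\in J$, pull $V$ back by an $L\in GL^+(J)$ with $Le_j=v$ and $Le_l=\pm Q(v)$. This shows $2e_j\in\Sigma_l$. For $j\in J\setminus\{i\}$ we thus have $2e_j\in R_i$ and $2e_i\in\Sigma_j$. Two applications of Lemma 2(1) give $4e_i\in R_i$, a contradiction.

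Now take a path with $\gamma_0=\mathrm{id}$, and write $\partial_t\gamma_t=W_t\circ\gamma_t$. Each of the sets $A=A_i$ and $A=A_i\setminus J$ contains $A_j$ for all $j\in A$. So $(W_t)_A$ depends only on $z_A$. By uniqueness of solutions of differential equations,

$$\gamma_t(z)_A=\gamma_t(z')_A\iff z_A=z'_A.$$

It follows that $g(u)=\gamma_t(u,0)_J$ is injective on $\mathbb R^J$. It also follows that $D\gamma_t$ is block triangular for the blocks $A_i\setminus J$, $J$ and $A_i^c$, so $Dg$ is invertible.

Let $V\in\mathfrak g$ be the pull-back of $\sum_{j\in J}(z_j-g_j(0))\partial_j$ by $\gamma_t$. By triangularity,

$$V^J(u)=Dg(u)^{-1}\big(g(u)-g(0)\big),$$

which vanishes only at $u=0$. Write $g(u)-g(0)=Dg(0)(u+Q(u))+O(\|u\|^3)$ with $Q$ quadratic. Expanding gives $V^J(u)=u-Q(u)+O(\|u\|^3)$, and the remainder is zero by the degree bound. If $Q\ne0$, the claim gives $Q(v)=\lambda v$ with $v\ne0$ and $\lambda\ne0$. Then $V^J(v/\lambda)=0$, which is impossible.

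Hence $Q=0$, so $\partial_i^2(\gamma_t)_i(0)=0$ along every such path. Differentiating in $t$ and taking limits gives $\partial_i^2V_i(0)=0$ for all $V\in\mathfrak g$. By (3), $i$ is not free. ∎

**Lemma 5.** *Let $j$ be free.*

1. *$R_j=\mathbb N^{A_j}$, and hence $F_j=A_j$.*
2. *If $\alpha\in\Sigma_i$ and $\alpha_j\ge1$, then $\alpha+\mathbb Ne_j\subseteq\Sigma_i$.*

*Proof.* (1) By Lemma 4, $\mathfrak g$ has fields with $j$th components $z_j^2$ and $z_j^3$. Fields with $j$th components $z_j^2$ and $z_j^r$ have a bracket with $j$th component $(r-2)z_j^{r+1}$. So $\mathbb Ne_j\subseteq R_j$.

For any $r\ge1$, take $V=z_j^r\sum_lc_lz_l\partial_l\in\mathfrak g$ with $c_j=1$. Let $L$ replace $z_j$ by $u=\sum_{l\in A_j}z_l$ and fix the other coordinates. It is the time-one flow of a field in $\mathfrak g$, so $L\in\bar\Gamma$. We find $(L^*V)_j=u^rw$, where $w=\sum_lw_lz_l$ has $w_j=1$. For $\alpha\in\mathbb N^{A_j}$ with $|\alpha|=r$,

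$$\partial^\alpha(u^rw)=r!\,\Big(w+u\sum_l\alpha_lw_l\Big).$$

This can vanish only if $w$ is a multiple of $u$. In that case $w=u$ and the expression equals $(r+1)!\,u\ne0$. Hence $\alpha\in R_j$.

(2) Suppose not, and increase $\alpha_j$ until $\alpha\in\Sigma_i$ but $\alpha+e_j\notin\Sigma_i$. Take $W=z_j^2\sum_lc_lz_l\partial_l\in\mathfrak g$ with $c_j=1$. Since $i\neq j$, every $\beta\in\Sigma_i$ satisfies

$$[W,z^\beta\partial_i]=(\langle\beta,c\rangle-c_i)\,z^{\beta+2e_j}\partial_i.$$

The coefficient must vanish for both $\beta=\alpha$ and $\beta=\alpha-e_j$. Subtracting gives $c_j=0$, a contradiction. ∎

We record one consequence:

$$j\in F_i\implies A_j\subseteq F_i.\tag{4}$$

For $j\ne i$ this is Lemma 2(1) with $\alpha=e_i+e_j$. For $j=i$ it is Lemma 5(1).

### A.3 From vector fields to the group

Call $\alpha$ a *witness* for $\delta\in\mathbb N^d$ if $\delta_l\le\alpha_l$ for all $l\notin F(\alpha)$. Let $D_i$ be the set of $\delta$ that have a witness in $R_i$. Then $R_i\subseteq D_i\subseteq\mathbb N^{A_i}$. By (4), every $\alpha\in R_i\setminus\Sigma_i$ has $F(\alpha)=F_i$.

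**Lemma 6.** *If $\delta\in D_i$, $\delta_j\ge1$ and $\beta\in R_j$, then $\delta'=\delta-e_j+\beta\in D_i$.*

*Proof.* Let $\alpha\in R_i$ be a witness for $\delta$. If $j\in F(\alpha)$, then $\beta\in\mathbb N^{F(\alpha)}$ by (4), so $\alpha$ is also a witness for $\delta'$.

Assume $j\notin F(\alpha)$. Then $\alpha_j\ge1$, so $F_j\subseteq F(\alpha)$ and $j$ is not free. If $\beta_j\ge1$, then $\beta-e_j\in\mathbb N^{F_j}$, and again $\alpha$ is a witness for $\delta'$.

It remains to treat $\beta\in\Sigma_j$. Take $\beta'$ from Lemma 2(2) with $r=|\delta'|$.

If $j\ne i$, then $\alpha'=\alpha-e_j+\beta'\in R_i$. Let $l\notin F(\alpha')$, so also $l\notin F(\beta')$. If $l\in F_j$, then $\alpha'_l\ge\beta'_l\ge r\ge\delta'_l$. If $l\notin F_j$, then $l\notin F(\alpha)$, because $F(\alpha)\subseteq F_j\cup F(\alpha')$. So $\delta_l\le\alpha_l$, and therefore $\delta'_l\le\alpha'_l$. Thus $\alpha'$ is a witness for $\delta'$.

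If $j=i$, then $\alpha\in e_i+\mathbb N^{F_i}$ and $F(\alpha)=F_i$, so $\delta-e_i\in\mathbb N^{F_i}$. For $l\notin F_i$ we get $\delta'_l=\beta_l\le\beta'_l$. For $l\in F_i\setminus F(\beta')$ we get $\delta'_l\le r\le\beta'_l$. Thus $\beta'$ is a witness for $\delta'$. ∎

**Lemma 7.** *If $i$ is not free, then $\mathbb N^{F_i}\subseteq\Sigma_i$. For every $i$ and every $\delta\in D_i$, we have $(\delta-\mathbf 1)^+\in R_i$.*

*Proof.* We first prove an auxiliary statement.

$(\ast)$ Let $\alpha\in\Sigma_i$, and suppose $\mathbb N^{F_j}\subseteq\Sigma_j$ for each non-free $j$ in the support of $\alpha$. Then for every $r$ there is an $\alpha'\in R_i$ with $\alpha'\ge\alpha-\mathbf 1$ and $\alpha'\ge r1_{F(\alpha)}$.

To construct $\alpha'$, first add $dr\,e_j$ for each free $j$ in the support of $\alpha$, using Lemma 5(2). Then apply Lemma 2(1) at each $j$ in that support; all these $j$ differ from $i$. If $j$ is free, replace $r$ copies of $e_j$ by $r$ copies of $e_l$, for each $l\in A_j\setminus\{j\}$. If $j$ is not free, replace one copy of $e_j$ by $r1_{F_j}$. The result has both properties.

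We prove the first assertion by induction on $|F_i|$. Lemma 2(2), applied to $0\in\Sigma_i$, gives $\beta'\in\Sigma_i\cap\mathbb N^{F_i}$ with $\beta'_l\ge r+1$ on $F_i\setminus F(\beta')$. Each non-free $j\in F_i$ has $F_j\subseteq F_i\setminus\{j\}$ by (4). By the induction hypothesis, $(\ast)$ applies to $\beta'$. It gives an element of $R_i$ that dominates $r1_{F_i}$. Since $r$ is arbitrary and $i\notin F_i$, the assertion follows.

For the second assertion, if $i$ is free then $D_i=R_i$ by Lemma 5(1). Otherwise let $\alpha\in R_i$ be a witness for $\delta$. If $\alpha\in\Sigma_i$, use $(\ast)$ with $r=|\delta|$. If not, then $\delta\le e_i$ outside $F_i$, so $(\delta-\mathbf 1)^+\in\mathbb N^{F_i}\subseteq R_i$. ∎

**Lemma 8.** *If $\gamma\in\Gamma$ and $\partial^\delta\gamma\not\equiv0$, then $\delta\in D:=\bigcup_iD_i$.*

*Proof.* Fix $z_0$ and let $f_t$ be a component of the family (2). Then $\partial_tf_t=V_t(f_t)$, where $V_t=(D\gamma^{(t)})^{-1}\partial_t\gamma^{(t)}\in\mathfrak g$ and $V_t(0)=0$. Because $V_t(0)=0$, the Taylor polynomial of $f_t$ at $0$ of any fixed degree solves a finite-dimensional linear differential equation. By Lemma 6, this equation preserves the span of the monomials with exponents in $D$. The function $f_0$ is linear, so it lies in that span. Hence so do the Taylor polynomials of $f_1$. Finally, $z_0$ was arbitrary. ∎

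### A.4 Proofs of the main statements

**Proof of Theorem 1.** If $S$ is rigid, then $\partial_S^m$ annihilates $\bar\Gamma$, and hence any field whose flow lies in $\bar\Gamma$. A compactly supported function of $z_S$ with this property is zero. So $S$ is not local.

Suppose $S$ is not rigid. By Lemmas 7 and 8, each $m1_S$ lies in some $R_i$. Hence $\mathbb N^S\subseteq R_i$ for some $i$.

Suppose first that this holds for some $i\notin S$. By (3) and the density of polynomials, $\varphi(z_S)\partial_i\in\mathfrak g$ for all smooth $\varphi$. Take $\varphi\ne0$ with compact support and apply Lemma 1(3).

Otherwise it holds only for some indices $i\in S$. Define

$$H_m=\Big\{a\in\mathbb R^d:\ \sum_la_l\frac{z^{m1_S+e_l}}{(m1_S+e_l)!}\,\partial_l\in\mathfrak g\Big\}.$$

These subspaces are nonzero by (3). Applying $\partial_S$ shows $H_{m+1}\subseteq H_m$. So they contain a common vector $a\ne0$. For $l\notin S$ we have $a_l=0$, since otherwise $\mathbb N^S\subseteq R_l$. Therefore

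$$V_\varphi=\sum_{l\in S}a_l\,(\partial_{S\setminus\{l\}}\varphi)\,\partial_l$$

lies in $\mathfrak g$ for $\varphi=z^{(m+1)1_S}$ and all $m$. By differentiation and density, $V_\varphi\in\mathfrak g$ for every smooth $\varphi(z_S)$. If $\varphi\ne0$ has compact support, then $V_\varphi$ is nonzero and has a global flow. Lemma 1(3) shows that $S$ is local. ∎

To obtain (1), let $\tau_j$ take the Taylor polynomial of degree $<m$ in $z_j$ at $z_j=0$. Put $f_S=\prod_{j\in S}(1-\tau_j)\prod_{j\notin S}\tau_j\,\gamma$. These terms sum to $\gamma$. By the integral form of the remainder, $f_S=0$ whenever $\partial_S^m\gamma\equiv0$.

**Proof of Theorem 2.** The forms in (a) and (b) persist under limits, so the three types exclude each other. If $\mathbb Ne_j\subseteq R_i$ for some $i\ne j$, then (3) and Lemma 1(3) give type (c).

Suppose there is no such pair, and let $E$ be the set of free coordinates. For $j\in E$, Lemma 5(1) gives $A_j=\{j\}$ and $R_j=\mathbb Ne_j$. For $i\notin E$, Lemma 5(2) gives $A_i\cap E=\emptyset$. Such an $R_i$ contains no full axis, so it is finite.

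Thus a coordinate $j\in E$ belongs to no $A_l$ with $l\ne j$. By (3), $z_j^r\partial_j\in\mathfrak g$ for all $r$, so $\varphi(z_j)\partial_j\in\mathfrak g$ for all smooth $\varphi$. Lemma 1(3), applied to $(1-t)z_j+tT(z_j)$, puts every increasing diffeomorphism $T$ of this coordinate in $\bar\Gamma$.

Let $\gamma\in\Gamma$, $L=D\gamma(z_0)\in\bar\Gamma$ and $j\in E$. For large $r$, the homogeneous fields of degree $r$ in $\mathfrak g$ are spanned by the $z_l^r\partial_l$ with $l\in E$. One such field is

$$L^*(z_j^r\partial_j)=(Lz)_j^r\,L^{-1}e_j.\tag{5}$$

So for a unique $l=\pi(j)\in E$, the form $(Lz)_j$ is a multiple of $z_l$ and $L^{-1}e_j$ is a multiple of $e_l$. In other words, $L_{j\pi(j)}$ is the only nonzero entry in its row and in its column. Hence $\pi$ permutes $E$, and by continuity it does not depend on $z_0$.

This gives the splitting in (b). By Lemmas 7 and 8, there is a finite set of $\delta\in\mathbb N^{E^c}$ outside which $\partial^\delta\gamma\equiv0$ for all $\gamma\in\Gamma$. So $\gamma_{E^c}$ is a polynomial of bounded degree. The class has type (a) if $E=\emptyset$, and type (b) otherwise. ∎

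**Proof of Corollary 1.** All five groups are closed. By symmetry, either all coordinates are free or none is. Likewise, either all $A_i=\{i\}$ or all $A_i=[d]$.

Suppose $A_i=\{i\}$. The linear fields in $\mathfrak g$ are diagonal, so (5) with $r=1$ shows that every $\gamma$ is element-wise up to a permutation. If no coordinate is free, then $D_i=\{0,e_i\}$ and Lemma 8 gives the first group. Otherwise the preceding proof, with $E=[d]$, gives the third.

Suppose $A_i=[d]$. Then $\bar\Gamma$ contains all invertible affine maps. If no coordinate is free, all fields in $\mathfrak g$ are affine by Lemma 3. Then $F_i=\emptyset$ and $D_i=R_i$, so Lemma 8 gives the second group.

In the remaining case $R_i=\mathbb N^d$, and we follow Andersén and Lempert (1992). All $z^\alpha\partial_i$ with $\alpha_i=0$ lie in $\mathfrak g$. For $i\ne j$ and any $\alpha$, so does

$$[z^{\alpha-\alpha_ie_i+e_j}\partial_i,\ z_i^{\alpha_i+1}\partial_j]=z^\alpha\big((\alpha_i+1)z_j\partial_j-(\alpha_j+1)z_i\partial_i\big).$$

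These fields span the divergence-free polynomial fields. Those are dense in the smooth divergence-free fields, as one sees by approximating a potential from the Poincaré lemma. So $\mathfrak g$ contains all fields of constant divergence. If a diffeomorphism $\eta$ has constant Jacobian determinant, Lemma 1(3) applies to $(\eta^{(0)})^{-1}\eta^{(t)}$ and gives $\eta\in\bar\Gamma$.

If every field in $\mathfrak g$ has constant divergence, Liouville's formula along (2) shows that every $\gamma\in\Gamma$ has constant Jacobian determinant. This is the fourth group. Otherwise, by translation and Lemma 1(2), some $W\in\mathfrak g$ has divergence equal to a nonzero linear form $\xi$. For divergence-free polynomial $V$ we have $\operatorname{div}[V,W]=\xi(V)$, which ranges over all polynomials because $d\ge2$. So $\mathfrak g$ contains all polynomial fields, hence all smooth fields. The argument for $\eta$ now applies to every diffeomorphism. ∎

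## B Proofs for Alignment Learning

The symbols $c,c'$ denote positive constants that do not depend on $n$ and may change between occurrences. We fix an $m\ge s$ that works for all rigid sets, and write $k=k(\Gamma)$. Facts 1–3 and Lemma 10 are in Appendix C.

### B.1 Upper bounds in Theorem 3

We may assume that $n$ is large. Let $f$ be a component of $\gamma\in\Gamma_{s,B}$. Let $Q_j$ be piecewise Lagrange interpolation in $z_j$, with $m$ equally spaced nodes in each of $N$ equal intervals. Its operator norm for the supremum norm on $I$ is bounded independently of $N$, and $\|f-Q_jf\|_\infty\le cN^{-s}$. Telescoping gives $\|f-Q_1\cdots Q_df\|_\infty\le c'N^{-s}$.

Each $Q_j$ reproduces polynomials of degree $<m$. By (1), $Q_1\cdots Q_df$ therefore lies in $\mathcal S_{k,m,N}$. Facts 1 and 3 bound the risk of Algorithm 1 for this component by

$$c\Big(N^{-2s}+\frac{N^k}{n}+\frac{1+\log N}{n}\Big).$$

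For $k\ge1$, take $N=\lceil n^{1/(2s+k)}\rceil$.

If $k=0$, or if $\Gamma$ has type (a), every component lies in a fixed space $\mathcal S_{0,m',1}$. The risk is then $O(1/n)$ without any smoothness bound. For type (b), every component lies in such a space or in $\mathcal F$. Facts 1–3 then give $O(n^{-2/3})$. For type (c), the risk is at most $d$. ∎

### B.2 Lower bounds in Theorem 3

Let $\gamma^0(z)=z/2+\mathbf 1/4$. We construct maps $\gamma^\omega=\gamma^0+\sum_v\omega_vb_v\in\bar\Gamma$, with $\omega_v\in\{0,1\}$. The $b_v$ have disjoint supports and are bounded by $1/16$. For the bounds over $\Gamma_{s,B}$, so are their derivatives up to order $s$.

Then $\gamma^\omega$ satisfies the range and derivative constraints strictly, so it is a limit of admissible elements of $\Gamma$. We may assume that the learner takes values in $I$. For fixed $n$, its risk under binary labels is continuous in $\gamma$ for the supremum norm on $I$. It therefore suffices to prove lower bounds over the $\gamma^\omega$.

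*The rate $1/n$.* Use Lemma 10 with the single constant perturbation $b=e_1/(16\sqrt n)$. This covers type (a) and $k=0$.

*Type (c).* Take a smooth $\psi\ne0$ supported in $(0,1)$ with $|\psi|\le1/16$. Put $b_v(z)=\psi(nz_j-v)e_i$ for $0\le v<n$. Each $\gamma^\omega$ is $\gamma^0$ composed with a shear. Lemma 10 gives the lower bound $\|\psi\|_{L^2}^2/16$.

*Order $k\ge1$.* Take a face $S$ of size $k$ and a field $V$ as in Theorem 1. After conjugating by a dilation and a translation, $V$ is supported in $z_S\in(0,1)^S$. Its flow has the form $z+u_t(z_S)$, where $u_t$ is supported in the same cube and $u_t=tV+O(t^2)$ in $C^s$.

For $h=1/N$ and $v\in\{0,\dots,N-1\}^S$, the conjugate map $z+hu_t(z_S/h-v)$ lies in $\bar\Gamma$. These maps have disjoint supports, so composing them adds their displacements. We may therefore use

$$b_v(z)=\tfrac12h\,u_t(z_S/h-v),\qquad t=ch^{s-1}.\tag{6}$$

For small $c$, the derivatives of $b_v$ of order $0\le r\le s$ are at most $h^{s-r}/16$, and $\int_I\|b_v\|^2\ge c'h^{2s+k}$. With $N=\lceil n^{1/(2s+k)}\rceil$, Lemma 10 applies and gives the lower bound $c'h^{2s}/16$.

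*Type (b).* Here $k=1$, so the previous case with $s=1$ gives $n^{-2/3}$. ∎

### B.3 Proof of Theorem 4

Let $\mathcal H$ be the linear space of smooth functions $f$ with $\partial_S^mf\equiv0$ for every rigid $S$. It contains all components of elements of $\Gamma$.

**Lemma 9.** *If $U$ is as in Theorem 4(1), then $\|f\|_{L^2(I)}\le c\|f\|_{L^2(U)}$ for all $f\in\mathcal H$.*

*Proof.* Unmarked norms and inner products are in $L^2(I)$. Let $\Pi_j$ be the orthogonal projection onto the functions that are polynomials of degree $<m$ in $z_j$. These projections commute. Put $\Delta_S=\prod_{j\in S}(1-\Pi_j)$. The decomposition (1) holds for $f$, so $\Delta_Sf=0$ for rigid $S$. Since $\Delta_\emptyset f=f$, downward induction on $|S|$ reduces the lemma to showing, for each face $S$, that

$$\|\Delta_Sf\|\le c\big(\|f\|_{L^2(U)}+\rho\big),\qquad\rho=\sum_{j\notin S}\|\Delta_{S\cup\{j\}}f\|.\tag{7}$$

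Let $g=(\prod_{j\notin S}\Pi_j)f$. Telescoping gives $\|\Delta_S(f-g)\|\le\rho$. Write $g=\sum_pg_p(z_S)\,p(z_{S^c})$, where $p$ runs over an orthonormal basis of the polynomials of degree $<m$ in each variable. Fix $p$ and put $w=\Delta_Sg_p$.

Integrate $w$ from zero, $m$ times in each variable of $S$, to obtain $\varphi$ with $\partial_S^m\varphi=w$. Then $\|\partial^\beta\varphi\|\le\|w\|$ for $\beta\le m1_S$. In each variable $z_j$ with $j\in S$, $w$ is orthogonal to polynomials of degree $<m$. Hence $\partial_j^r\varphi$ vanishes at $z_j\in\{0,1\}$ for $r<m$.

By compactness, there are finitely many nonempty, relatively open boxes $O_a\times O'_a\subseteq U$ such that the $O_a$ cover $[0,1]^S$. Let $(\chi_a)$ be a smooth partition of unity subordinate to this cover. The basis polynomials are linearly independent on $O'_a$. So there is a $q_a\in L^2$, vanishing outside $O'_a$, whose inner product is one with $p$ and zero with the other basis polynomials. Define

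$$\Psi=\sum_a\partial_S^m(\chi_a\varphi)(z_S)\,q_a(z_{S^c}).$$

This function vanishes outside $U$, and $\|\Psi\|\le c\|w\|$ by the Leibniz rule. Integration by parts and the boundary values of $\varphi$ give $\Delta_S\Psi=\Psi$. Also $\langle g,\Psi\rangle=\langle g_p,w\rangle=\|w\|^2$. Therefore

$$\|w\|^2=\langle f,\Psi\rangle-\langle\Delta_S(f-g),\Psi\rangle\le c\big(\|f\|_{L^2(U)}+\rho\big)\|w\|.$$

Summing the resulting bounds on $\|w\|$ over $p$ bounds $\|\Delta_Sg\|$, and (7) follows. ∎

For part (1) of the theorem, let $\hat\gamma$ be the output of Algorithm 1. Choose $\check\gamma_i\in\mathcal H$ to minimize $\|\check\gamma_i-\hat\gamma_i\|_{L^2(U)}^2$ up to $1/n$. Since $\gamma_i\in\mathcal H$,

$$\|\check\gamma_i-\gamma_i\|_{L^2(U)}^2\le4\|\hat\gamma_i-\gamma_i\|_{L^2(U)}^2+2/n.$$

The lower bound on the density controls the right side by the error under $P$. Lemma 9, applied to $\check\gamma_i-\gamma_i$, completes the proof of part (1).

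For part (2), fix $N$ so large that some grid cell of side $1/N$ in $[0,1]^S$ misses the support of $M_S$. Let $b$ be the perturbation (6) for this face and cell. The alignments $\gamma^0$ and $\gamma^0+b$ generate the same data distribution. So every estimator has full error at least $\frac14\int_I\|b\|^2>0$ for one of them. The continuity argument of Appendix B.2 transfers this bound to $\Gamma_{s,B}$. ∎

## C Probability Results

We use three known results. In each, the data are $n$ i.i.d. pairs, the covariate has an arbitrary law $P$, and the response lies in $[0,1]$ with conditional mean $f$. Norms are in $L^2(P)$.

**Fact 1** (Mourtada et al., 2021, Theorem 1). Least squares in a linear space $\mathcal S$ of dimension $p$, using the minimum-norm solution and clipped to $[-1,1]$, satisfies $\mathbb E\|\hat f-f\|^2\le\inf_{g\in\mathcal S}\|g-f\|^2+8p/(n+1)$. Clipping further to $[0,1]$ cannot increase the error.

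**Fact 2** (Rakhlin et al., 2017, Theorem 2). Let $f$ belong to a $[0,1]$-valued class whose empirical $L^2$ entropy at every scale $\rho$ is at most $A/\rho$. Then the aggregation-of-leaders estimator satisfies $\mathbb E\|\hat f-f\|^2\le c(A)\,n^{-2/3}$. The class $\mathcal F$ has this property, with $A$ depending only on $d$ (van der Vaart and Wellner, 1996, Theorem 2.7.5).

**Fact 3** (Cesa-Bianchi and Lugosi, 2006, Section 3.3, combined with Jensen's inequality). Let $f_q$ be fixed $[0,1]$-valued predictors with prior probabilities $w_q$. The time average $\hat f$ of the exponential weights forecasts with learning rate $1/2$ satisfies $\mathbb E\|\hat f-f\|^2\le\min_q\{\|f_q-f\|^2+2\log(1/w_q)/n\}$.

The last lemma is Assouad's argument, in a form that allows interventions.

**Lemma 10.** *Let $b_1,\dots,b_q:I\to\mathbb R^d$ have disjoint supports, with $\sup_z\|b_v(z)\|\le\delta$ and $\int_I\|b_v\|^2\ge\eta$. Suppose all $\gamma^\omega=\gamma^0+\sum_v\omega_vb_v$ take values in $[1/8,7/8]^d$, and that $q\ge20n\delta^2$. Then every learner that receives binary labels at $n$ adaptively chosen points satisfies*

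$$\max_{\omega\in\{0,1\}^q}\mathbb E_\omega\int_I\|\hat\gamma-\gamma^\omega\|^2\ge q\eta/16.$$

*Proof.* Let $\mathbb P_\omega$ be the law of the data. Let $\omega^v$ be $\omega$ with entry $v$ flipped, and let $n_v$ count the queries in the support of $b_v$. For $a,a'\in[1/8,7/8]$,

$$\mathrm{KL}\big(\mathrm{Ber}(a)\,\|\,\mathrm{Ber}(a')\big)\le\frac{(a-a')^2}{a'(1-a')}\le10(a-a')^2.$$

The chain rule gives $\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega^v})\le10\delta^2\,\mathbb E_\omega n_v$, and $\sum_vn_v\le n$. By Pinsker's and Jensen's inequalities, the average of $\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega^v})$ over $\omega$ and $v$ is at most $\sqrt{5n\delta^2/q}\le1/2$.

So under a uniform prior, any estimate $\hat\omega$ has at least $q/4$ wrong entries in expectation. Take $\hat\omega$ to minimize $\|\hat\gamma-\gamma^{\hat\omega}\|_{L^2(I)}$. By the triangle inequality, $\int_I\|\hat\gamma-\gamma^\omega\|^2$ is at least $\eta/4$ times the number of wrong entries. ∎
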